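# SHARP REPORTING CONDITIONS AND FLUCTUATION LIMITS FOR ASYNCHRONOUS OPTIMIZATION OF STOCHASTIC DISCRETE EVENT SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the schemes of Vázquez-Abad, Cassandras and Julka, in which the components of a Discrete Event System (DES) accumulate gradient estimates and report them asynchronously. We allow any nonanticipating reporting schedule and let the gain $\epsilon$ tend to zero on a finite scaled horizon. Under continuity, ergodicity, tightness and integrability assumptions, their ODE limit holds whenever the age of the unreported data is uniformly $o(1/\epsilon)$. Under further smoothness, second moment and Poisson equation assumptions, the error then splits into a Gaussian term of order $\sqrt\epsilon$, with the same limit for all schedules, and a term determined by the schedule alone. The Gaussian term describes the whole error in $L^p$ when the scaled age is $o(\sqrt\epsilon)$ in $L^p$. Both age conditions are also necessary if reports take effect at once and no group of components has zero total drift. For independent renewal schedules with finite means, the second condition becomes a tail condition with critical exponent $2(p+1)/(p+2)$. For power tails of index between 1 and 2, we find the stable limit of the schedule term. Its scale exceeds $\sqrt\epsilon$ exactly when the index is below $4/3$.

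## 1 Introduction

In this paper, we ask how often the components of a distributed DES must communicate for an asynchronous gradient scheme to behave like one that uses all data at once. The scheme is that of [16]. Each of $K$ components adds a term to a local derivative estimate at each of its events. From time to time it reports the accumulated sum, and the control moves by $\epsilon$ times a weighted version of that sum. Theorem 1 of [16] states that the interpolated control converges weakly to a solution of the gradient ODE as $\epsilon\to0$. It leaves three issues open.

**1. Long Silences.** The intervals between reports must have a renewal structure and be uniformly integrable. This excludes intervals that grow as $\epsilon$ decreases and intervals with infinite mean.

**2. Size of the Error.** No rate is given. The authors observe that the decentralized scheme oscillates more than the centralized ones, and they list the choice of interval lengths as an open difficulty.

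**3. Necessity.** The theorem does not say which schedules fail.

The weak convergence theory of asynchronous schemes, including rates of convergence, is developed in [9] and [10, Ch. 12] under integrability conditions on the update intervals. For decreasing gains, unbounded delays are treated in [3] and [15]. The sufficient condition in our Theorem 1 is the constant gain analogue of the age condition of [15]. Central limit theorems for averaged iterates appear in [4], for delays with more than two moments, and in [11], for synchronous deterministic intervals. Upper bounds involving staleness are given in [7, 12]. Gaussian approximations for constant gains, without a reporting schedule, are given in [17]. Stable limits caused by gradient noise of infinite variance appear in [2]; in our setting the noise has finite variance, and the stable limit comes from the schedule.

Our contributions are as follows.

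- Theorem 1 replaces the interval hypotheses of [16] by a condition on the age of unreported data. It uses per-event versions of the other hypotheses of [16].
- Theorem 2, the main result, adds a regularity assumption. It separates the sampling error from the scheduling error and gives a condition for the Gaussian limit in each $L^p$. In both theorems the condition is necessary for nondegenerate systems whose reports take effect at once.
- For independent renewal schedules, Corollary 2 and Theorem 3 give the critical tail exponents, which range from $4/3$ to $2$, and the non-Gaussian limit.

To our knowledge, the criterion of Theorem 2, these exponents and this limit are new. We borrow the occupation measure argument from [8], the Poisson equation method from [1], and the use of an auxiliary sequence from analyses such as [13].

Sections 2 and 3 describe the problem and the schemes. Section 4 contains the analysis, and section 5 applies it to a polling system. Three technical proofs are in the Appendix.

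## 2 Basic Model and Optimization Problem Formulation

We wish to maximize $J=\sum_{k=1}^K J_k$, where $K\ge2$ and $J_k$ is a weighted steady state criterion depending on the parameter of component $k$. Eliminating the linear constraints as in [16] leaves a vector $u\in\mathbb R^d$, an admissible closed convex set $U$, and known vectors $\gamma_k$ with $\nabla J=\sum_k\gamma_kJ_k'$.

As in [16], the iterate is not projected, but the system is operated at its projection $\Pi u$ on $U$. Every function of the control is understood to be evaluated at $\Pi u$. Put $g_k=\gamma_kJ_k'$ and $g=\sum_kg_k$. We fix $T<\infty$ and a deterministic $u_0$, and consider

$$\dot x=g(x),\qquad x(0)=u_0,\qquad 0\le t\le T. \tag{1}$$

Our converse results use one of two nondegeneracy conditions on a solution $x$:

**(N)** $\sum_{k\in G}g_k(x(t))\neq0$ for all $t\le T$ and all nonempty $G\subseteq\{1,\dots,K\}$.

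**(N′)** The same holds for all nonempty proper subsets $G$.

**Remark:** When one resource is shared, $d=K-1$, the vectors $\gamma_1,\dots,\gamma_{K-1}$ are the unit vectors, and $\gamma_K=-(1,\dots,1)$. Any $K-1$ of them are linearly independent. If no $J_k'$ vanishes, then (N′) holds, even at the optimum. If also $g$ is Lipschitz and $g(u_0)\ne0$, then (N) holds.

## 3 Stochastic Optimization Schemes and Control Structures

### 3.1 Modeling Framework

Global events are indexed by $m=0,\dots,n$, where $n=\lfloor T/\epsilon\rfloor-1$. All random sequences may depend on $\epsilon$ and are adapted to a filtration $\{\mathcal F_m\}$. Limits are taken as $\epsilon\to0$, and $C$ denotes constants independent of $\epsilon$ and of the schedule.

The state $\xi_m$ of the system and its derivative processes lies in a Polish space. Given $\mathcal F_m$, the law of $\xi_{m+1}$ is $P_{u_m}(\xi_m,\cdot)$. The mechanism that triggers reports need not be part of the state.

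**Assumption 1:** $P_u(\xi,\cdot)$ is weakly continuous in $(\xi,u)$, and each $P_u$ has exactly one invariant probability $\mu_u$.

**Example:** Consider a polling system with one-packet buffers, in which each slot is a global event. The channel goes to node $k$ with probability $p_k$ and empties its buffer. Then, independently, a packet arrives at each node $k$ with probability $\lambda_k\in(0,1)$ and replaces any stored packet. The state records the occupancy $\chi_k\in\{0,1\}$ and the number $\omega_k$ of slots that the stored packet has waited, with $\omega_k=0$ for an empty buffer. Buffers start empty. We take $u=(p_1,\dots,p_{K-1})$ and $U=\{p_k\ge\kappa\text{ for all }k\}$, with $0<\kappa<1/K$. Assumption 1 holds because simultaneous arrivals at all nodes lead from any state to the same state. △

### 3.2 Distributed Estimation

An additive estimator is a sum of terms, one for each event. Let $y_{k,m+1}\in\mathbb R^d$ be the term that component $k$ obtains from event $m$, multiplied by $\gamma_k$. It is zero if $k$ does not observe that event. Reports are weighted by a scalar function $r_k(u)$, which in [16] is the reciprocal of the event rate at $k$.

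**Assumption 2:** $E[y_{k,m+1}\mid\mathcal F_m]=f_k(\xi_m,u_m)$, with $f_k$ continuous and $f_k(\cdot,u)$ integrable under $\mu_u$. The functions $r_k$ and $h_k(u)=\int f_k(\xi,u)\mu_u(d\xi)$ are bounded and continuous, and $r_kh_k=g_k$.

Call an array $X_m$ *uniformly integrable on average* (UIA) if

$$\lim_{R\to\infty}\limsup_{\epsilon\to0}\ \epsilon\sum_{m\le n}E[\,|X_m|;\ |X_m|>R\,]=0 .$$

Equivalently, it is the sum of a bounded array and an array $X'_m$ with $\limsup\epsilon\sum_m E|X'_m|$ as small as we please. The property is therefore preserved by sums and conditional expectations.

**Assumption 3:** The family $\{\xi_m:m\le n,\ \epsilon>0\}$ is tight, and each array $y_{k,m}$ is UIA.

**Remark:** These assumptions correspond to Assumptions 1–5 of [16], with one difference. There the reported sums are uniformly integrable, whereas we constrain the individual terms. Our condition holds whenever the sums of $|y_{k,m}|$ over reporting intervals are uniformly integrable. It does not cover integrability that arises only from cancellation within a report.

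The results on fluctuations need an assumption not made in [16]. Let $y,f,h$ be the vectors obtained by stacking over $k$.

**Assumption 4:**

(i) The functions $r_k,h_k$ are Lipschitz. They are $C^1$ near the path of the solution $x$ of (1), which is then unique.

(ii) There are measurable functions $\hat f$ and $V$ such that
$$\hat f-P_u\hat f=f-h,\qquad |\hat f(\xi,u)|\le V(\xi),\qquad |\hat f(\xi,u)-\hat f(\xi,v)|\le V(\xi)|u-v|.$$
The arrays $V(\xi_m)^2$ and $|y_m|^2$ are UIA.

(iii) The conditional covariance of $y_{m+1}+\hat f(\xi_{m+1},u_m)$ given $\mathcal F_m$ is $q(\xi_m,u_m)$, with $q$ continuous. The matrix $Q(u)=\int q(\xi,u)\mu_u(d\xi)$ is bounded and continuous.

We write $\Sigma=\sum_{k,l}r_kr_lQ_{kl}$, where $Q_{kl}$ are the $d\times d$ blocks of $Q$.

**Example (continued):** Put $\vartheta_k=(1-\lambda_k)(1-p_k)$. The one-step conditional means of $\chi_k$ and $\omega_k$ are $\lambda_k+\vartheta_k\chi_k$ and $\vartheta_k(\omega_k+\chi_k)$. Their stationary means are thus $\lambda_k/(1-\vartheta_k)$ and $\lambda_k\vartheta_k/(1-\vartheta_k)^2$. Let $J_k=-\lambda_k/(1-\vartheta_k)$, so that we minimize the mean occupancy. Then
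$$J_k'=\lambda_k(1-\lambda_k)/(1-\vartheta_k)^2>0,$$
and Assumption 2 holds with $y_{k,m+1}=\gamma_k\omega_{k,m}/(1-p_k)$ and $r_k=1$. △

### 3.3 Control Structures

A *schedule* consists of $K$ nondecreasing adapted integer sequences with $0\le\sigma_k(m)\le m$. Here $\sigma_k(m)$ counts the terms of component $k$ that have entered $u_m$. The scheme is

$$u_{m+1}=u_m+\epsilon\sum_{k=1}^Kr_k(u_m)\sum_{\sigma_k(m)\le j<\sigma_k(m+1)}y_{k,j+1}. \tag{2}$$

The *age* of component $k$ is $a_k(m)=m-\sigma_k(m)$, and $a=\sum_ka_k$.

The decentralized scheme of [16] is (2) with $\sigma_k(m)$ the time of the last report of $k$. Such a schedule satisfies $\sigma_k(m)\in\{\sigma_k(m-1),m\}$, and we call any schedule with this property *immediate*. The two centralized schemes of [16] are also of the form (2), up to a constant factor in the gain. So are schemes with order-preserving transmission delays.

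Component $k$ is *silent* on a block of consecutive indices if $\sigma_k$ is constant there. The maximal such blocks are its *gaps*, and $\Delta_k(l)$ is the length of the $l$th gap.

## 4 Weak Convergence Analysis

### 4.1 The Interpolation Processes

We identify a sequence $v_0,\dots,v_n$ with the step function equal to $v_m$ on $[\epsilon m,\epsilon(m+1))$, the last value being held until $T$. The norm of $L^p[0,T]$ is $\|\cdot\|_p$. Let $A_k$ be the interpolation of $\epsilon a_k$, and let $A=\sum_kA_k$.

Put $x_m=x(\epsilon m)$. Its interpolation differs from $x$ by $O(\epsilon)$, which is negligible on all our scales, and we also denote it by $x$. A family is *C-tight* if it is tight in $D[0,T]$ and all its limits are continuous. Terms $o_P$ and $O_P$ are uniform in the time index unless a time is fixed.

Let $i_k(j)$ be the index $i$ with $\sigma_k(i)\le j<\sigma_k(i+1)$. If $j<\sigma_k(m)$, then $j\le i_k(j)<m$ and $\epsilon(i_k(j)-j)\le\|A\|_\infty$. Define

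$$\mathcal D_m[v]=\epsilon\sum_k\sum_{j<\sigma_k(m)}r_k(v_{i_k(j)})h_k(v_j),\qquad N_k(m)=\epsilon\sum_{j<m}\big(y_{k,j+1}-h_k(u_j)\big),$$

$$W_m=\sum_k\sum_{i<m}r_k(u_i)\big[N_k(\sigma_k(i+1))-N_k(\sigma_k(i))\big].$$

Then (2) becomes the first of the equations

$$u_m=u_0+\mathcal D_m[u]+W_m,\qquad \bar u_m=u_0+\mathcal D_m[\bar u]. \tag{3}$$

The second defines the *noise-free scheme* $\bar u$ recursively. It is random only through the schedule.

Write $\operatorname{var}v=\sum_{m<n}|v_{m+1}-v_m|$. Each term enters (2) at most once, so for every schedule Assumptions 2 and 3 give

$$\operatorname{var}u\le C\epsilon\sum_k\sum_{j\le n}|y_{k,j}|=O_P(1). \tag{4}$$

Summation by parts gives, for sequences $\phi$ and $M$ with $M_0=0$,

$$\Big|\sum_{i<m}\phi_i(M_{i+1}-M_i)\Big|\le(\|\phi\|_\infty+\operatorname{var}\phi)\,\|M\|_\infty. \tag{5}$$

The basic condition on the schedule is

$$\|A\|_\infty\to0\quad\text{in probability}. \tag{6}$$

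### 4.2 The Averaging Results

Because of (4), averaging needs no condition on the schedule.

**Proposition 1** *Let Assumptions 1–3 hold, and let the schedule be arbitrary.*

*(a) Let $F(\xi,u)$ be continuous. Suppose that $F(\xi_m,u_m)$ is UIA and that $\bar F(u)=\int F\,d\mu_u$ exists and is bounded and continuous. Then $\epsilon\sum_{j<m}[F(\xi_j,u_j)-\bar F(u_j)]=o_P(1)$.*

*(b) $W=o_P(1)$.*

**Proof:** See Appendix.

**Proposition 2** *Under Assumptions 1–4, $W=O_P(\sqrt\epsilon)$ for every schedule. If also (6) holds and $u-x=o_P(1)$, then $W/\sqrt\epsilon\Rightarrow M$. Here $M$ is the continuous centered Gaussian process with independent increments and covariance $\int_0^t\Sigma(x(s))ds$.*

**Proof:** See Appendix.

### 4.3 The Effect of the Schedule

**Proposition 3** *Under Assumptions 2 and 4(i), for every schedule,*
$$|\bar u_m-x_m|\le C\big(\epsilon a(m)+\|A\|_1+\epsilon\big).$$

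**Proof:** For $j\le i$,
$$|\bar u_i-\bar u_j|\le C\epsilon\sum_l(\sigma_l(i)-\sigma_l(j))\le C\epsilon(i-j+a(j)).$$
If $j<i\le i_k(j)$, then $\sigma_k(i)\le j<i$. Counting such pairs $(j,i)$ gives

$$\sum_{j<\sigma_k(m)}(i_k(j)-j)\le\sum_{i<m}a_k(i). \tag{7}$$

Replacing $r_k(\bar u_{i_k(j)})$ by $r_k(\bar u_j)$ in $\mathcal D_m[\bar u]$ therefore costs at most $C\|A\|_1$. Adding the terms with $\sigma_k(m)\le j<m$ costs at most $C\epsilon a(m)$. Since $x_m=u_0+\epsilon\sum_{j<m}g(x_j)+O(\epsilon)$,

$$|\bar u_m-x_m|\le C(\epsilon a(m)+\|A\|_1+\epsilon)+C\epsilon\sum_{j<m}|\bar u_j-x_j|.$$

Gronwall's inequality bounds the last term by $C(\|A\|_1+\epsilon)$. □

The next lemma gives the matching lower bound. It shows that the other components cannot conceal a silence, however they time their reports.

**Lemma 1** *Let Assumption 2 hold, and let $x$ be a solution of (1) satisfying (N). There are $c,\delta\in(0,1)$ and $\ell_0$ with the following property. Suppose that the schedule is immediate and $\max_m|v_m-x_m|\le\delta$. Let some component be silent on a block $I\subseteq\{0,\dots,n\}$ of length $\ell\in[\ell_0,\delta/\epsilon]$. Then, for every $w\in\mathbb R^d$,*
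$$|\mathcal D_m[v]-x_m-w|\ge c\,\epsilon\ell\quad\text{for at least } c\ell\text{ indices } m\in I.$$
*Under (N′), the same holds provided $I$ contains no block of length at least $c\ell$ on which all components are silent.*

**Proof:** See Appendix.

### 4.4 Convergence of the Algorithms

**Theorem 1** *Let Assumptions 1–3 hold.*

*(a) Under (6), the processes $u$ are C-tight and every weak limit solves (1). If (1) has a unique solution $x$, then $\|u-x\|_\infty\to0$ in probability.*

*(b) Conversely, suppose that the schedule is immediate and that $\|u-x\|_\infty\to0$ in probability for a solution $x$ satisfying (N). Then (6) holds.*

**Proof:** (a) We have $|\mathcal D_{m'}[u]-\mathcal D_m[u]|\le C(\epsilon|m'-m|+\|A\|_\infty)$. With (3) and Proposition 1, this gives C-tightness. It follows from (6) that $r_k(u_{i_k(j)})-r_k(u_j)=o_P(1)$. The unreported terms contribute at most $C\|A\|_\infty$. Thus $u(t)=u_0+\int_0^tg(u(s))ds+o_P(1)$, which proves (a).

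(b) By (3) and Proposition 1, $\mathcal D_m[u]-x_m+u_0=o_P(1)$. Fix $\eta\in(0,\delta]$. If $\|A\|_\infty\ge K\eta$, some component is silent on a block of length $\lfloor\eta/\epsilon\rfloor$. If also $\|u-x\|_\infty\le\delta$ and $\epsilon$ is small, Lemma 1 gives $\max_m|\mathcal D_m[u]-x_m+u_0|\ge c\eta/2$. Hence $P(\|A\|_\infty\ge K\eta)\to0$. □

Let $Dg$ be the Jacobian of $g$, and let $Z$ solve

$$Z(t)=\int_0^tDg(x(s))Z(s)\,ds+M(t). \tag{8}$$

For $1\le p\le\infty$, we say that **(C$_p$)** holds if $(u-x)/\sqrt\epsilon\Rightarrow Z$ in $L^p[0,T]$. For $p=\infty$ this means convergence in $D[0,T]$, whose topology is uniform at continuous limits.

**Theorem 2** *Let Assumptions 1–4 hold. For every schedule, $\|u-\bar u\|_\infty=O_P(\sqrt\epsilon)$. If (6) holds, then for every $1\le p\le\infty$:*

*(a) $(u-\bar u)/\sqrt\epsilon\Rightarrow Z$ in $D[0,T]$.*

*(b) If $\|A\|_p=o_P(\sqrt\epsilon)$, then (C$_p$) holds.*

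*(c) If the schedule is immediate and (N) holds, then (C$_p$) holds if and only if $\|A\|_p=o_P(\sqrt\epsilon)$. Moreover, for some constant $c'>0$,*
$$c'\|A\|_p-O_P(\sqrt\epsilon)\ \le\ \|u-x\|_p\ \le\ C\|A\|_p+O_P(\sqrt\epsilon).$$

**Proof:** Put $e=(u-\bar u)/\sqrt\epsilon$ and $s_i=\epsilon\sum_k(\sigma_k(i+1)-\sigma_k(i))$, so that $\sum_{i<n}s_i\le KT$. Subtracting the equations (3) gives
$$\max_{j\le m}|e_j|\le\|W\|_\infty/\sqrt\epsilon+C\sum_{i<m}s_i\max_{j\le i}|e_j|.$$
Gronwall's inequality and Proposition 2 give $\|e\|_\infty=O_P(1)$.

(a) By Theorem 1 and Proposition 3, both $u$ and $\bar u$ equal $x+o_P(1)$. The increment of $e-W/\sqrt\epsilon$ between $m$ and $m'$ is at most $C\|e\|_\infty(\epsilon|m'-m|+\|A\|_\infty)$. By Proposition 2, $e$ is therefore C-tight. In particular, $e_i-e_j=o_P(1)$ for $i=i_k(j)$. The mean value theorem now gives

$$\frac{r_k(u_i)h_k(u_j)-r_k(\bar u_i)h_k(\bar u_j)}{\sqrt\epsilon}=\big(h_k\nabla r_k^{\top}+r_kDh_k\big)(x_j)\,e_j+o_P(1).$$

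The matrix on the right is $Dg_k(x_j)$. Summing and using (6),
$$e(t)=\int_0^tDg(x(s))e(s)\,ds+W(t)/\sqrt\epsilon+o_P(1).$$
The solution of this linear equation depends continuously on its forcing term, so $e\Rightarrow Z$.

(b) Proposition 3 gives $\|\bar u-x\|_p\le C(\|A\|_p+\epsilon)$. This proves (b) and the upper bound in (c).

(c) Let $\phi$ be any function that is constant on each gap of component $k$. With probability tending to one, Lemma 1 applies with $v=\bar u$ to every gap of length $\ell\ge\ell_0$, where gaps are cut off at $n$. For $p<\infty$, the integral of $|\bar u-x-\phi|^p$ over such a gap is at least $(c\epsilon\ell)^{p+1}$, while that of $A_k^p$ is at most $2(\epsilon\ell)^{p+1}$. On the shorter gaps, $A_k\le\epsilon\ell_0$. Hence

$$\|\bar u-x-\phi\|_p\ge\tfrac12c^2\|A_k\|_p-C\epsilon. \tag{9}$$

For $p=\infty$ this follows directly from the lemma. Taking $\phi=0$ gives the lower bound in (c).

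Now assume (C$_p$). Let $\mathcal E_k$ replace a function by its average on each gap of $k$. It is a contraction on $L^p$, and by (6) the longest gap has scaled length $o_P(1)$.

As the mesh of a partition tends to zero, averaging over its cells converges to the identity on continuous functions. For $p<\infty$, density and the contraction property make this convergence uniform on compact subsets of $L^p$. By (a) and (C$_p$), the family $(\bar u-x)/\sqrt\epsilon$ is tight in $L^p$ along any sequence $\epsilon\to0$. For $p=\infty$ it is C-tight, and we use its modulus of continuity instead. In either case,

$$\|\bar u-x-\mathcal E_k(\bar u-x)\|_p=o_P(\sqrt\epsilon). \tag{10}$$

This step does not use (N). Combining (9) and (10) gives $\|A_k\|_p=o_P(\sqrt\epsilon)$ for each $k$. □

**Remark:** If component $k$ has $R$ gaps, the Cauchy–Schwarz inequality gives $\|A_k\|_1\ge(T-2\epsilon)^2/(2R)-\epsilon T$. In the setting of (c), even (C$_1$) therefore requires $\sqrt\epsilon R\to\infty$ in probability, however the reports are triggered. Conversely, periodic reports with $\sqrt\epsilon R\to\infty$ give (C$_\infty$).

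### 4.5 Heavy-Tailed Reporting Intervals

Define
$$\alpha_p=\frac{2(p+1)}{p+2},\qquad\text{so that}\quad\alpha_1=\tfrac43,\quad\alpha_2=\tfrac32,\quad\alpha_\infty=2 .$$

**Corollary 1** *Let the schedule be immediate, with arbitrarily dependent gaps, and put $\psi(z)=\sup_{k,l,\epsilon}P(\Delta_k(l)>z)$. If $\psi(z)=o(1/z)$, then (6) holds. If $\psi(z)=o(z^{-\alpha_p})$ and Assumptions 1–4 hold, then (C$_p$) holds.*

**Proof:** At most $n+1$ gaps of each component meet the horizon. By a union bound, if $\psi(z)=o(z^{-\alpha})$, the longest of them is $o_P(\epsilon^{-1/\alpha})$. This gives (6) and the case $p=\infty$.

For $p<\infty$, take $z=\epsilon^{-1/\alpha_p}$. With probability tending to one,
$$\|A_k\|_p^p\le2\epsilon^{p+1}\sum_{l\le n+1}\min(\Delta_k(l),z)^{p+1}.$$
Since $\alpha_p<p+1$, the right side has mean $o(\epsilon^{p}z^{p+1-\alpha_p})=o(\epsilon^{p/2})$. Apply Theorem 2(b). □

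Uniformly integrable gaps satisfy $\psi(z)=o(1/z)$, so the schedules of Theorem 1 of [16] satisfy (6).

A *renewal schedule* is an immediate schedule drawn in advance, that is, $\mathcal F_0$-measurable, with the following structure. The gaps of component $k$ are i.i.d. copies of a finite variable $\Delta_k$ whose law does not depend on $\epsilon$, and different components are independent.

For such a schedule, $P(a_k(m)=s)\le P(\Delta_k>s)$. With $\tau_k(L)=E[\Delta_k;\Delta_k>L]$, it follows that

$$\sup_mP(a_k(m)\ge L)\le\tau_k(L). \tag{11}$$

**Corollary 2** *Consider a renewal schedule.*

*(a) Let Assumptions 1–3 hold, and let (1) have a unique solution, satisfying (N). Then $\|u-x\|_\infty\to0$ in probability if and only if $zP(\Delta_k>z)=o(E\min(\Delta_k,z))$ for every $k$.*

*(b) Let Assumptions 1–4 and (N′) hold, and let all $E\Delta_k$ be finite. Then (C$_p$) holds if and only if $P(\Delta_k>z)=o(z^{-\alpha_p})$ for every $k$.*

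**Proof:** (a) By Theorem 1, it suffices to characterize (6). The criterion is the classical one of [14], and we include the short argument. For an integer $z$, let $t_z$ be the first index with $a_k=z$, and put $\nu(z)=E\min(\Delta_k,z)$. Wald's identity gives $Et_z=\nu(z)/P(\Delta_k>z)$. Under (6), $t_z/z\to\infty$ in probability, so the criterion holds.

Conversely, Wald's identity bounds the expected number of gaps starting by time $n$ by $(n+z)/\nu(z)$. Thus $P(t_z\le n)\le(n+z)P(\Delta_k>z)/\nu(z)$. This tends to zero for $z=\lceil\eta n\rceil$ and any $\eta>0$.

(b) Sufficiency is Corollary 1. For necessity, note that finite means imply (6), so (C$_p$) implies (10).

Suppose that $P(\Delta_k\ge\ell)\ge c_1\ell^{-\alpha_p}$ along integers $\ell\to\infty$, with $c_1>0$, and take $\epsilon=\ell^{-\alpha_p}$. The first $\lfloor T/(2\epsilon E\Delta_k)\rfloor$ gaps of $k$ lie within the horizon with probability tending to one. With probability bounded away from zero, one of them has length at least $\ell$. Let $I$ consist of the first $\ell$ indices of the first such gap.

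Fix $l\ne k$. If $l$ is silent on a sub-block of $I$ of length at least $c\ell$, then $a_l\ge c\ell/3$ at one of $O(1/c)$ equally spaced points of $I$. These points depend only on the schedule of $k$, so by (11) this event has probability tending to zero. Outside it, the last assertion of Lemma 1 bounds the left side of (10) from below by $(c\epsilon\ell)^{1+1/p}=c^{1+1/p}\sqrt\epsilon$. This is a contradiction. □

We now identify the limit of the scheduling error. Let $\Phi(t,s)$ be the fundamental matrix of $\dot w=Dg(x(t))w$, and set
$$\beta_k=h_k\,\nabla r_k^{\top}(g-g_k),\qquad b_k=\beta_k-Dg\;g_k .$$

**Theorem 3** *Let Assumptions 1–4 hold for a renewal schedule with $P(\Delta_k>z)\sim c_kz^{-\alpha}$, where $c_k>0$ and $1<\alpha<2$. Put $\theta=\epsilon^{2-2/\alpha}$. Let $S_1,\dots,S_K$ be driftless subordinators, independent of each other and of $Z$, whose Lévy measures give mass $(c_k/E\Delta_k)(2z)^{-\alpha/2}$ to $(z,\infty)$. Define*
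$$Y(t)=\sum_k\int_0^t\Phi(t,s)\,b_k(x(s))\,dS_k(s).$$
*Then $\big((u-\bar u)/\sqrt\epsilon,\ (\bar u-x)/\theta\big)\Rightarrow(Z,Y)$ in finite-dimensional distributions on $[0,T)$. In the same sense,*

$$\frac{u-x}{\sqrt\epsilon}\Rightarrow Z\ \ (\alpha>\tfrac43),\qquad\frac{u-x}{\sqrt\epsilon}\Rightarrow Z+Y\ \ (\alpha=\tfrac43),\qquad\frac{u-x}{\theta}\Rightarrow Y\ \ (\alpha<\tfrac43).$$

The vector $Y(t)$ is stable of index $\alpha/2$. It is nonzero unless every $b_k$ vanishes on $x([0,t])$.

**Proof:** Condition (6) holds, and $\epsilon=o(\theta)$.

*Step 1: The integrated ages.* A gap of length $\Delta$ contributes $\epsilon^{2/\alpha}\Delta(\Delta-1)/2$ to $\theta^{-1}\int A_k$. The variables $\Delta(\Delta-1)/2$ have tails asymptotic to $c_k(2z)^{-\alpha/2}$, with $\alpha/2<1$. By the one-sided stable limit theorem [5, Sec. XIII.6], the sum of the first $\lfloor t/(\epsilon E\Delta_k)\rfloor$ contributions converges to $S_k(t)$ in finite-dimensional distributions.

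The number of gaps completed by time $t/\epsilon$ is $(1+o_P(1))\,t/(\epsilon E\Delta_k)$. Monotonicity and stochastic continuity of $S_k$ give the same convergence for $\theta^{-1}\int_0^tA_k$. Hence the measures $\theta^{-1}A_k(s)ds$ on $[0,t]$ converge jointly in law to the measures $dS_k$. In particular, $\|A\|_1=O_P(\theta)$.

Put $\bar e=\bar u-x$. Proposition 3 gives $\|\bar e\|_1=O_P(\theta)$ and $\|\bar e\|_\infty=o_P(1)$.

*Step 2: The weights.* Write

$$\mathcal D_m[\bar u]=\epsilon\sum_{j<m}g(\bar u_j)-\epsilon\sum_k\sum_{\sigma_k(m)\le j<m}g_k(\bar u_j)+R_m, \tag{12}$$

$$R_m=\epsilon\sum_k\sum_{j<\sigma_k(m)}\big[r_k(\bar u_{i_k(j)})-r_k(\bar u_j)\big]h_k(\bar u_j).$$

Here $i=i_k(j)$ is the last index of the gap of $k$ containing $j$. Therefore
$$\bar u_i-\bar u_j=\epsilon\sum_{l\ne k}(\sigma_l(i)-\sigma_l(j))\big(g_l(x_j)+o_P(1)\big),$$
where $\sigma_l(i)-\sigma_l(j)=(i-j)-(a_l(i)-a_l(j))$.

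We show that the age differences are negligible. Fix an integer $L$. In one step, $(a_l-L)^+$ has expected increase at most $\tau_l(L)$, by (11). Its expected decrease is at most $\sum_s(s-L)^+P(\Delta_l=s+1)\le\tau_l(L)$. For deterministic $j\le i$, it follows that
$$E|a_l(i)-a_l(j)|\le L+2(i-j)\tau_l(L).$$
Condition on the schedule of $k$ and use (7). The conditional mean of
$$\epsilon^2\sum_{j<\sigma_k(n)}|a_l(i_k(j))-a_l(j)|$$
is then at most $LT\epsilon+2\tau_l(L)\|A_k\|_1$. Since $\tau_l(L)\to0$ as $L\to\infty$, this sum is $o_P(\theta)$.

On a completed gap of $k$, the numbers $i_k(j)-j$ and $a_k(j)$ have the same sum, and $\beta_k(x_j)$ varies by $o_P(1)$. Expanding $r_k$ to first order therefore gives
$$R_m=\sum_k\int_0^{\epsilon\sigma_k(m)}\beta_k(x(s))A_k(s)\,ds+o_P(\theta).$$

*Step 3: Linearization.* Extending the last integral to $\epsilon m$ changes it by at most $C(\epsilon a_k(m))^2$. Define
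$$w(t)=\int_0^t\Big[Dg(x)\bar e+\sum_k\beta_k(x)A_k\Big]ds .$$
By (12) and the bounds on $\bar e$,

$$\bar e(t)=w(t)-\sum_kA_k(t)\big(g_k(x(t))+o_P(1)\big)+o_P(\theta). \tag{13}$$

Substituting (13) in the definition of $w$ gives $\dot w=Dg(x)w+\sum_kb_k(x)A_k$, up to an error that is $o_P(\theta)$ in $L^1$. Thus
$$w(t)=\sum_k\int_0^t\Phi(t,s)b_k(x(s))A_k(s)\,ds+o_P(\theta).$$
At a fixed $t<T$, (11) gives $A_k(t)=O_P(\epsilon)$. Step 1 and (13) now show that $\bar e/\theta\Rightarrow Y$.

*Step 4: Independence.* The process $\bar e$ is $\mathcal F_0$-measurable. Conditioning on $\mathcal F_0$-measurable events with probabilities bounded away from zero preserves Assumptions 1–4 and (6). By Theorem 2(a), $(u-\bar u)/\sqrt\epsilon\Rightarrow Z$ under any such conditioning. This gives joint convergence with independent limits. The three cases follow by comparing $\theta$ with $\sqrt\epsilon$. □

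## 5 An Application

We return to the polling system. Under any control, $\omega_{k,m}$ is at most the time since the last arrival at $k$, so it has a uniformly geometric tail. This gives Assumption 3.

The conditional means of $(\chi_k,\omega_k)$ obey a linear recursion with spectral radius $\vartheta_k\le1-\lambda_k$. The Poisson equation therefore has a solution that is affine in the state, with coefficients smooth on $U$, and we may take $V=C(1+\sum_k\omega_k)$. The covariance $q$ is quadratic in the state, with continuous coefficients. Uniqueness of $\mu_u$ and the uniform tails make $Q$ continuous. Thus Assumption 4 holds for every schedule, provided $x$ stays in the interior of $U$, as we now assume.

Since $J_k'>0$, condition (N′) holds, and (N) holds unless $g(u_0)=0$. Since $J_k''<0$, the matrix $Dg=\sum_kJ_k''\gamma_k\gamma_k^\top$ is invertible, so $b_k=-Dg\,g_k\ne0$. For a renewal schedule with $P(\Delta_k>z)\sim c_kz^{-\alpha}$, we obtain the following classification.

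| Tail index | Behavior of $u-x$ |
|---|---|
| $\alpha>2$ | Gaussian limit at scale $\sqrt\epsilon$, uniformly in time |
| $\alpha=2$ | (C$_p$) holds exactly for $p<\infty$ |
| $4/3<\alpha<2$ | Gaussian limit at fixed times; (C$_p$) holds exactly for $p<2(\alpha-1)/(2-\alpha)$ |
| $\alpha=4/3$ | At fixed times, a Gaussian plus an independent $2/3$-stable limit |
| $1<\alpha<4/3$ | At fixed times, an $\alpha/2$-stable limit at scale $\epsilon^{2-2/\alpha}$ |
| $\alpha=1$ | Tends to zero uniformly, although the gaps have infinite mean |
| $\alpha<1$ | Does not tend to zero uniformly, if $g(u_0)\ne0$ |

These results also quantify the oscillations observed in [16]. Start at an interior optimum. If all components report together, their drifts cancel and $\bar u\equiv u_0$. By Theorem 2(a), condition (6) alone then gives (C$_\infty$). If they report at independent renewal times with finite means, the cancellation is lost, and (C$_\infty$) requires $P(\Delta_k>z)=o(z^{-2})$.

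## 6 Conclusions

For nondegenerate systems with immediate reports, the age of the unreported data decides whether the ODE limit holds. Under Assumption 4, it also decides whether the fluctuations are those of the scheme that reports at every event. Independent renewal schedules with power tails of index below $4/3$ can retain the ODE limit while having a larger, non-Gaussian error.

All our results concern a fixed, arbitrary horizon $T$. The corresponding questions for the stationary regime at fixed $\epsilon$ are not treated here.

## APPENDIX

**Proposition 1:**

**Proof:** (a) Let $\Gamma^\epsilon=\epsilon\sum_{j<n}\delta_{(\epsilon j,u_j,\xi_j)}$. By (4) and Assumption 3, the mean measures are tight, and hence so are the laws of $\Gamma^\epsilon$. Take a subsequence converging in law to $\Gamma$. The time marginal of $\Gamma$ is Lebesgue measure on $[0,T]$.

Let $\varphi(\xi)$ be bounded and continuous, and let $\psi(t,u)$ be bounded and Lipschitz. With $\psi_j=\psi(\epsilon j,u_j)$,

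$$\int\psi\,(P_u\varphi-\varphi)\,d\Gamma^\epsilon=\epsilon\sum_{j<n}\psi_j\big[P_{u_j}\varphi(\xi_j)-\varphi(\xi_{j+1})\big]+\epsilon\sum_{j<n}\psi_j\big[\varphi(\xi_{j+1})-\varphi(\xi_j)\big].$$

The first term is a martingale with variance $O(\epsilon)$. The second is $O_P(\epsilon)$ by (4) and (5). The integrand is bounded and continuous, so its $\Gamma$-integral vanishes almost surely.

Apply this to countable measure-determining families of $\psi$ and $\varphi$, and disintegrate $\Gamma$ over $(t,u)$. For almost every $(t,u)$, the conditional law of $\xi$ is invariant under $P_u$. It therefore equals $\mu_u$.

Let $H=F-\bar F$, and let $H_R$ be its radial truncation at level $R$. The UIA property gives
$$\eta_R:=\limsup_{\epsilon\to0} E\int|H-H_R|\,d\Gamma^\epsilon\to0\quad\text{as }R\to\infty.$$
By Fatou's lemma, the bound $\eta_R$ also holds for $\Gamma$. Thus $H$ is $\Gamma$-integrable, and $\int_{s\le t}H\,d\Gamma=0$.

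The bounded variables $\int_{s\le t}H_R\,d\Gamma^\epsilon$ converge in law to $\int_{s\le t}H_R\,d\Gamma$. Hence $\limsup E|\int_{s\le t}H\,d\Gamma^\epsilon|\le2\eta_R$ for every $R$, which proves convergence for each $t$. Between the points of a grid of mesh $\rho$, the integral changes by at most $R(\rho+\epsilon)+\int|H-H_R|\,d\Gamma^\epsilon$. This gives uniformity in $t$.

(b) Split $y_{k,j+1}$ at level $R$ and center each part by its conditional mean. By Doob's inequality, the bounded part contributes $O_P(R\sqrt\epsilon)$ to $\epsilon\sum_{j<m}[y_{k,j+1}-f_k(\xi_j,u_j)]$. The other part is uniformly small in mean for large $R$, by Assumption 3. Together with (a) for $F=f_k$, this gives $N_k=o_P(1)$.

If $r_k$ is Lipschitz, (4) and (5) give $W=o_P(1)$. In general, (4) confines $u$ to a fixed ball with probability as close to one as we wish. Approximate $r_k$ on that ball within $\eta$ by a Lipschitz function. This changes $W$ by at most $\eta\epsilon\sum_{k,j}|y_{k,j+1}-h_k(u_j)|=\eta\,O_P(1)$, and $\eta$ is arbitrary. □

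**Proposition 2:**

**Proof:** Let $\zeta_{j+1}$ be $y_{j+1}+\hat f(\xi_{j+1},u_j)$ minus its conditional mean given $\mathcal F_j$. The Poisson equation gives
$$y_{j+1}-h(u_j)=\zeta_{j+1}+\hat f(\xi_j,u_j)-\hat f(\xi_{j+1},u_j).$$
The partial sums of the last two terms are bounded by $(2+\operatorname{var}u)\max_{j\le n}V(\xi_j)$. Since $V(\xi_j)^2$ is UIA, a union bound shows that this maximum is $o_P(\epsilon^{-1/2})$. Thus
$$N(m)/\sqrt\epsilon=B(m)+o_P(1),\qquad B(m)=\sqrt\epsilon\sum_{j<m}\zeta_{j+1}.$$
The array $|\zeta_j|^2$ is UIA, so Doob's inequality gives $B=O_P(1)$. Now (4) and (5) give $W=O_P(\sqrt\epsilon)$.

For the second assertion, we use the martingale functional central limit theorem [6, Thm. VIII.3.33]. It applies to square integrable martingale arrays that satisfy the conditional Lindeberg condition and whose cumulative conditional covariances converge in probability to a continuous deterministic function. The limit is the continuous centered Gaussian process with independent increments and that covariance.

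The Lindeberg condition for $B$ follows from the UIA property. Proposition 1(a) with $F=q$, together with $u-x=o_P(1)$, shows that the cumulative conditional covariance tends to $\int_0^tQ(x(s))ds$. Hence $B$ is C-tight. By (6),
$$N_k(\sigma_k(m))/\sqrt\epsilon-B_k(m)=o_P(1).$$
Applying (4) and (5) to this difference gives
$$W_m/\sqrt\epsilon=\sqrt\epsilon\sum_{j<m}\sum_kr_k(u_j)\zeta_{k,j+1}+o_P(1).$$
The sum is again a martingale satisfying the Lindeberg condition. By Proposition 1(a) with $F=\sum_{k,l}r_kr_lq_{kl}$, its cumulative conditional covariance tends to $\int_0^t\Sigma(x(s))ds$. It therefore converges to $M$. □

**Lemma 1:**

**Proof:** By continuity, the sums in (N), or in (N′), have norm at least some $c_0>0$. Let $\eta\le1/10$ be chosen below.

Start with the block $I$ and the group $G$ consisting of the given silent component. Suppose that a component outside $G$ is silent on a sub-block containing at least a fraction $\eta$ of the current block. Then pass to that sub-block and add the component to $G$.

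After at most $K-1$ steps this procedure stops, at a block $I'$ of length $\ell'\ge\eta^{K-1}\ell$. All members of $G$ are silent on $I'$, and no other component is silent on a sub-block of length at least $\eta\ell'$. If $c\le\eta^{K-1}$, the proviso in the case (N′) ensures that $G$ is proper.

Let $m_*=\min I'$ and $I''=\{m\in I':m\ge m_*+\eta\ell'\}$. Since the schedule is immediate, every $k\notin G$ has $\sigma_k(m)\in I'$ and $a_k(m)<\eta\ell'$ for $m\in I''$.

Take $m<m'$ in $I''$. The members of $G$ contribute nothing to $\mathcal D_{m'}[v]-\mathcal D_m[v]$. Each other component $k$ contributes a number of terms within $\eta\ell'$ of $m'-m$, all with $j$ and $i_k(j)$ in $I'$. The corresponding values of $v$ are within $C\delta$ of $x_{m_*}$. Hence each term equals $\epsilon g_k(x_{m_*})$ up to an error $\epsilon\rho(\delta)$, where $\rho(\delta)\to0$ as $\delta\to0$. Similarly,
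$$x_{m'}-x_m=\epsilon(m'-m)\big[g(x_{m_*})+O(\rho(\delta))\big].$$
With $\Theta_m=\mathcal D_m[v]-x_m$, we obtain

$$\Big|\Theta_{m'}-\Theta_m+\epsilon(m'-m)\sum_{k\in G}g_k(x_{m_*})\Big|\le C(\eta+\rho(\delta))\,\epsilon\ell'.$$

Choose $\eta$ and $\delta$ so that $C(\eta+\rho(\delta))\le c_0/12$, and choose $\ell_0\ge10\,\eta^{1-K}$. Pair each of the first $\lceil\ell'/4\rceil$ indices $m$ of $I''$ with $m'=m+\lceil\ell'/3\rceil$. These pairs are disjoint and lie in $I''$. Each satisfies $|\Theta_{m'}-\Theta_m|\ge c_0\epsilon\ell'/4$.

For any $w$, at least one member of each pair therefore has $|\Theta-w|\ge c_0\epsilon\ell'/8$. The lemma follows with $c=\eta^{K-1}\min(1/4,c_0/8)$. □

## References

[1] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[2] J. Blanchet, A. Mijatović and W. Yang, 'Limit Theorems for Stochastic Gradient Descent with Infinite Variance,' arXiv:2410.16340, 2024.

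[3] V.S. Borkar, 'Asynchronous Stochastic Approximations,' *SIAM J. on Control and Optimization*, vol. 36, pp. 840–851, 1998.

[4] J.C. Duchi, S. Chaturapruek and C. Ré, 'Asynchronous Stochastic Convex Optimization,' arXiv:1508.00882, 2015.

[5] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[6] J. Jacod and A.N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[7] A. Koloskova, S.U. Stich and M. Jaggi, 'Sharper Convergence Guarantees for Asynchronous SGD for Distributed and Federated Learning,' *Advances in Neural Information Processing Systems*, vol. 35, 2022.

[8] T.G. Kurtz, 'Averaging for Martingale Problems and Stochastic Approximation,' in *Applied Stochastic Analysis*, Springer, pp. 186–209, 1992.

[9] H.J. Kushner and F.J. Vázquez-Abad, 'Stochastic Approximation Methods for Systems over an Infinite Horizon,' *SIAM J. on Control and Optimization*, vol. 34, pp. 712–756, 1996.

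[10] H.J. Kushner and G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, 2003.

[11] X. Li, J. Liang, X. Chang and Z. Zhang, 'Statistical Estimation and Inference via Local SGD in Federated Learning,' arXiv:2109.01326, 2021.

[12] A. Mahran, A. Maranjyan and P. Richtárik, 'Rescaled Asynchronous SGD: Optimal Distributed Optimization under Data and System Heterogeneity,' arXiv:2605.13434, 2026.

[13] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M.I. Jordan, 'Perturbed Iterate Analysis for Asynchronous Stochastic Optimization,' *SIAM J. on Optimization*, vol. 27, pp. 2202–2229, 2017.

[14] G.L. O'Brien, 'A Limit Theorem for Sample Maxima and Heavy Branches in Galton–Watson Trees,' *J. of Applied Probability*, vol. 17, pp. 539–545, 1980.

[15] A. Redder, A. Ramaswamy and H. Karl, 'Stability and Convergence of Distributed Stochastic Approximations with Large Unbounded Stochastic Information Delays,' arXiv:2305.07091, 2023.

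[16] F.J. Vázquez-Abad, C.G. Cassandras and V. Julka, 'Centralized and Decentralized Asynchronous Optimization of Stochastic Discrete Event Systems,' *IEEE Transactions on Automatic Control*, vol. 43, pp. 631–655, 1998.

[17] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang and S.T. Maguluri, 'Constant-Stepsize Stochastic Approximation: Finite-Time Convergence, Gaussian Approximation, and Tail Bounds,' arXiv:2602.13960, 2026.
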